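\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{\bfseries How Many Effects Can Hidden Bias Conceal?\\ Statistical and Computational Limits for False Discovery Proportions in Observational Studies}
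\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a sensitivity analysis can bound the number of unaffected outcomes in a matched observational study with $K$ outcomes. We assume that the nonzero effects have independent components with bounded densities. The outcomes may be arbitrarily dependent, and no factor model, sparsity or negative control is required. Hidden bias of any fixed strength $\Gamma$ can then conceal only a vanishing fraction of the effects. Apart from sampling error, the closed sensitivity analysis of Lin and Fogarty overstates the number of true nulls by $O(K^{2/3})$, simultaneously in all subsets. For $B$ pairs, with $B$ polynomially larger than $K^{2/3}$, we show that the smallest overstatement attainable by any valid procedure has exact order
\[
\sqrt{K\log\Gamma}+(K\log\Gamma)^{2/3}/(\log B)^{1/3}.
\]
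When $B\le K^{2/3}$ the optimal order is the same as in a randomized experiment. This accuracy is computationally out of reach. If learning with errors is hard, no valid polynomial-time procedure guarantees an overstatement below $K^{1-c}$ for any $c>0$, even with any polynomial number of pairs. We give a valid polynomial-time procedure whose overstatement is nevertheless $o(K)$.
\end{abstract}

\section{Introduction}

For the usual tests of an effect on one outcome, a larger sample is of limited use against hidden bias. Once the permitted bias exceeds the design sensitivity, the power of a sensitivity analysis tends to zero \citep{ros04}. Several outcomes can do better than one, because a single pattern of treatment assignment probabilities must account for all of them. This observation underlies the multivariate tests of \citet{fs16}, \citet{ros16}, \citet{cof20} and \citet{bek26}.

\citet{lf25} combined it with the closed testing bounds of \citet{gs11}. Their \emph{closed sensitivity analysis} bounds the false discovery proportion (FDP) of every subset of outcomes at once, and is computed by integer programming. They prove that collective claims are at least as robust as individual ones, and that their bound is no worse than the naive bound built from separate worst-case $p$-values. Three questions remain. How far is the bound from the true FDP? Can another valid procedure come closer? Can the combinatorial search be avoided?

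We answer these questions for studies with many outcomes. Call the largest amount by which a procedure overstates the number of true nulls in a subset its \emph{excess}. One might expect the excess to be proportional to the number $K$ of outcomes whenever effects are small relative to the permitted bias. We show that for generic effects it is $o(K)$ at every fixed strength of bias. The FDP bound for every subset containing a fixed fraction of the outcomes then converges to the true FDP, although the bound allows for unmeasured confounding. Genericity is used only to study power, and validity never relies on it. We also find the minimax order of the excess, and show that efficient algorithms are exponentially less accurate under a standard cryptographic assumption. Table~\ref{tab:rates} summarizes the results.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Procedure & Pairs & Excess divided by $K$ & Source\\
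\midrule
Naive analysis & $K^\ell$ & $1$ & Section~\ref{sec:example}\\
Best in polynomial time & $K^\ell$ & $(\log K)^{-\Theta(1)}$ & Theorems~\ref{thm:mc} and \ref{thm:hard}\\
Closed sensitivity analysis & $K^\ell$ & $O(K^{-1/3})$ & Theorem~\ref{thm:closed}\\
Best valid procedure & $K^\ell$ & $\Theta\{(K\log K)^{-1/3}\}$ & Theorem~\ref{thm:minimax}\\
Best valid procedure & unlimited & $\Theta(K^{-1/2})$ & Theorem~\ref{thm:minimax}\\
\bottomrule
\end{tabular}
\caption{Worst-case accuracy under generic additive effects, for fixed $\Gamma>1$ and a fixed integer $\ell\ge1$. The lower bound in the second row assumes subexponential hardness of learning with errors. All other entries are unconditional.}
\label{tab:rates}
\end{table}

The work on multivariate sensitivity analysis cited above, like that of \citet{fhz26}, studies the power of particular tests for a fixed number of outcomes. A separate literature uses several outcomes to remove or bound confounding, under factor structure, conditional independence, negative controls or a majority of null effects \citep{wang17,zheng24,zhou24,miao25}. We use none of these. Our assumption is closer in spirit to the plurality rule for instruments \citep{guo18} and to the generic orientation of effects assumed by \citet{js18} in linear models. In our setting, however, the bias has a free parameter in every matched set. There may be far more parameters than outcomes, so counting equations does not limit what the bias can explain.

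\subsection{Motivating example: many small effects}\label{sec:example}

Suppose that the treated-minus-control differences in $B\ge K$ pairs are independent $N(\tau,\Sigma)$ vectors. Let $\Sigma$ be any correlation matrix, and draw the effects $\tau_k$ independently and uniformly from $[0,0.3]$. Test each outcome by its mean difference, at $\Gamma=3$.

The worst-case $p$-value of an outcome equals one when its absolute mean difference is at most $(\Gamma-1)/(\Gamma+1)=1/2$ times its mean absolute difference. Since $0.3<\frac12\sqrt{2/\pi}$, Gaussian concentration and a union bound show that all $K$ worst-case $p$-values equal one with probability tending to one. The naive analysis finds nothing.

Theorem~\ref{thm:closed} shows that the closed sensitivity analysis of the same data certifies that all but $O(K^{2/3})$ outcomes are affected, whatever $\Sigma$ is. Two extreme cases suggest why. If outcomes are nearly uncorrelated, a bias of bounded strength cannot move many of them far. If they are highly correlated, it moves them together, and so cannot match their differing effects. The theorem covers every dependence structure in between.

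Section~\ref{sec:model} sets out the model. Section~\ref{sec:stat} gives the statistical results and Section~\ref{sec:comp} the computational ones. All proofs are in the Supplementary Material.

\section{Sensitivity models with many outcomes}\label{sec:model}

\subsection{Matched sets and hidden bias}

There are $B$ matched sets, each with one treated unit and at least one control. The vector of treatment indicators is $Z$. Unit $i$ has potential outcomes $r_{Ti},r_{Ci}\in\R^K$, and $H_k$ is the sharp null that $r_{Tik}=r_{Cik}$ for all $i$. Let $\cH_0\subseteq[K]$ index the true nulls, let $\cH_1=[K]\setminus\cH_0$, and let $V(\cR)=|\cR\cap\cH_0|$. The FDP of a nonempty set $\cR$ is $V(\cR)/|\cR|$.

We use the model of \citet{ros87}. Given the potential outcomes and all covariates, assignments are independent across sets, and unit $i$ is the treated unit in its set with probability $\varrho_i$. The set $\cP_\Gamma$ contains the configurations $\varrho$ with $\varrho_i\le\Gamma\varrho_{i'}$ whenever $i$ and $i'$ share a set. The true configuration is $\varrho_0$.

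Outcome $k$ is tested with $T_k=Z^\top q_k$, where the scores $q_k$ are a function of the observed values of that outcome. We centre the scores within sets, which does not change $T_k-\varrho^\top q_k$. Define the standardized discrepancy left unexplained by $\varrho$ as
\[
\delta_k(\varrho)=\frac{(Z-\varrho)^\top q_k}{\sqrt B\,\|q_k\|},
\]
where $\|\cdot\|$ is the Euclidean norm and $0/0=0$. The squared ranges of the scores within sets sum to at most $2\|q_k\|^2$. Hoeffding's inequality therefore gives
\begin{equation}\label{eq:hoeff}
\P\{|\delta_k(\varrho_0)|>h\}\le2e^{-Bh^2}\qquad(k\in\cH_0).
\end{equation}

For matched pairs, $D_b\in\R^K$ is the treated-minus-control difference in pair $b$, and $D$ is the $B\times K$ matrix of differences. We write
\[
\bar D_k=\frac1B\sum_bD_{bk},\qquad \tilde D_k=\frac{(D_{bk}-\bar D_k)_{b\le B}}{\sqrt B},\qquad s_k=\|\tilde D_k\|,\qquad \bar s_k=\max(1,s_k).
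\]
In pairs we take the centred outcomes as scores, so that $T_k=\frac12\sum_bD_{bk}$.

\subsection{Valid procedures and their excess}

A \emph{procedure} is a possibly randomized map from the data to numbers $v(\cR)$, $\cR\subseteq[K]$. For pairs, the data are $D$. A procedure is \emph{$\Gamma$-valid} if, for all potential outcomes and all $\varrho_0\in\cP_\Gamma$,
\[
\P\{V(\cR)\le v(\cR)\text{ for every }\cR\subseteq[K]\}\ge1-\alpha.
\]
Its \emph{excess} is
\[
\ex(v)=\max_{\cR\subseteq[K]}\{v(\cR)-V(\cR)\}.
\]
On the event of coverage, the FDP bound for every $\cR$ lies within $\ex(v)/|\cR|$ of the true FDP.

Closed testing gives procedures of the form $v(\cR)=\max_{\cJ\in\cA}|\cJ\cap\cR|$, where $\cA$ consists of the empty set and the sets retained by their local tests. Such a procedure is valid if $\cH_0\in\cA$ with probability at least $1-\alpha$. Because $|\cJ\cap\cR|\le V(\cR)+|\cJ\cap\cH_1|$, it satisfies
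\begin{equation}\label{eq:ex}
\ex(v)\le\max_{\cJ\in\cA}|\cJ\cap\cH_1|.
\end{equation}

The bound $v_\Gamma^*$ of \citet{lf25} retains $\cJ$ if some $\varrho\in\cP_\Gamma$ satisfies
\[
(T_k-\varrho^\top q_k)^2<\chi^2_{1,1-\alpha/|\cJ|}\,\sigma^2_{k,\varrho}\qquad\text{for all }k\in\cJ,
\]
where $\sigma^2_{k,\varrho}$ is the null variance of $T_k$. Its validity rests on a normal approximation with $K$ fixed. We also consider the bound $v_\Gamma^{\rm H}$ that replaces this inequality by $B\delta_k(\varrho)^2\le\log(2|\cJ|/\alpha)$. By \eqref{eq:hoeff}, $v_\Gamma^{\rm H}$ is $\Gamma$-valid for every $B$ and $K$.

\subsection{Generic effects}

Some condition is needed for many outcomes to help, since $K$ copies of one outcome are no more informative than the original. Ours says that no configuration \emph{chosen in advance} is likely to cancel many effects almost exactly.

\begin{condition}\label{cond}
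There are a $\sigma$-field $\cC$, with $Z$ and $\cH_1$ measurable, and a $\cC$-measurable $M>0$ with the following properties. Given $\cC$, the vectors $q_k$, $k\in\cH_1$, are independent, and
\[
\sum_{k\in\cH_1}\P\{|\delta_k(\varrho)|\le t\mid\cC\}\le Mt\qquad\text{for all }\varrho\in\cP_\Gamma\text{ and }t\ge B^{-1/2}.
\]
\end{condition}

The $\sigma$-field $\cC$ may contain all outcomes under control, all confounders and any shared part of the effects. Thus the condition places no restriction on the dependence among outcomes under control, or on which outcomes are null. Appendix~\ref{app:deriv} verifies it in the next two examples.

\begin{example}[Generic additive effects]\label{ex:add}
Fix $L\ge1$. Let $\cG_L$ be the class of laws for a paired study under which
\[
D_{bk}=\tau_k+E_{bk}\quad(k\in\cH_1),\qquad \E\sum_{k\in\cH_1}s_k^2\le K,
\]
where, given $\cC=\sigma(Z,\cH_1,E)$, the $\tau_k$ are independent with densities bounded by $L$. The array $E$ is otherwise arbitrary. It absorbs noise, confounding, effect heterogeneity and effects transmitted through common mediators. Condition~\ref{cond} holds with $M=6L\Gamma^{3/2}\sum_{k\in\cH_1}\bar s_k$, whose mean is at most $12L\Gamma^{3/2}K$.
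\end{example}

This class contains two-groups models for large-scale testing \citep{efron01} in which the nonzero effects are drawn from a bounded density. It can also be read as a smoothed analysis \citep{st04}: an adversary designs the whole study, and each nonzero effect is then slightly perturbed.

\begin{example}[Binary outcomes]\label{ex:bin}
For $k\in\cH_1$, let the treated unit in pair $b$ have outcome $\mathbf 1\{\nu_{bk}\le\tau_k\}$, where $(\nu_{bk})_{b\le B}$ is a permutation of $1/B,2/B,\dots,1$. Let $\cC$ be generated by $Z$, $\cH_1$, these permutations and the binary outcomes of the controls. Suppose that, given $\cC$, the prevalences $\tau_k\in[0,1]$ are independent with densities bounded by $L$. Then Condition~\ref{cond} holds for McNemar's statistic with $M=4L\Gamma K$.
\end{example}

\section{Accuracy of sensitivity sets for the false discovery proportion}\label{sec:stat}

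\subsection{The closed sensitivity analysis}

A sensitivity analysis chooses $\varrho$ after seeing the data. The first theorem shows that this freedom costs only $O(M^{2/3})$ outcomes, whatever the dimension of $\varrho$. It applies to matched sets of any size and to any scores.

\begin{theorem}[Excess of the closed sensitivity analysis]\label{thm:closed}
Suppose that Condition~\ref{cond} holds, and let $\beta\in(0,1)$. With probability at least $1-\beta$, both $\ex(v_\Gamma^*)$ and $\ex(v_\Gamma^{\rm H})$ are at most
\begin{equation}\label{eq:closed}
5M^{2/3}+3M\sqrt{\frac{2\log(2K/\alpha)}{B}}+2\log(1/\beta).
\end{equation}
\end{theorem}

When $M=O_p(K)$, the excess divided by $K$ is $O_p\{K^{-1/3}+(\log K/B)^{1/2}\}$. The exponent comes from a balance of two terms. Specifying $\varrho$ well enough to fix most discrepancies to within $\theta$ takes order $\theta^{-2}$ bits, and each bit lets the bias capture a bounded number of further outcomes. Another $O(K\theta)$ outcomes lie within $\theta$ by chance. The sum is smallest at $\theta\asymp K^{-1/3}$. The proof makes this precise by the Gaussian perturbation argument used for margin bounds \citep{lst02}. A similar balance occurs for random hyperplane tessellations \citep{dms22}.

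\subsection{The generalized sensitivity value}

\citet{lf25} define $\Gamma^*(\cR,r)=\inf\{\Gamma\ge1:v_\Gamma^*(\cR)>r\}$, the bias needed to overturn the claim that $\cR$ contains at most $r$ nulls. We set $\inf\emptyset=\infty$.

\begin{corollary}\label{cor}
\textup{(a)} Let $K\to\infty$ with $\log K=o(B)$. Suppose that Condition~\ref{cond} holds with $M=O_p(K)$ at each fixed $\Gamma$. Then, for every $\epsilon>0$,
\[
\min_{\cR\subseteq[K]}\Gamma^*\bigl(\cR,V(\cR)+\lceil\epsilon K\rceil\bigr)\longrightarrow\infty\quad\text{in probability}.
\]
\textup{(b)} Suppose that Condition~\ref{cond} holds and $\varrho_0\in\cP_\Gamma$. Let $\hat\cJ$ be a largest set retained by $v_\Gamma^{\rm H}$. With probability at least $1-\alpha-\beta$, the symmetric difference of $\hat\cJ$ and $\cH_0$ has size at most twice \eqref{eq:closed}.
\end{corollary}

By part (a), every collective claim that is true with a margin of $\epsilon K$ outcomes becomes insensitive to every finite bias. By part (b), the analysis also recovers which outcomes are affected, up to a vanishing fraction. This holds in a study that really is confounded, and even when most outcomes are affected.

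\subsection{The optimal excess}

From here on we consider pairs and the class $\cG_L$. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and define the minimax excess
\[
\ex^*=\inf\Bigl\{x:\text{some $\Gamma$-valid $v$ has }\sup_{\P\in\cG_L}\P\{\ex(v)>x\}\le\beta\Bigr\}.
\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote comparisons up to constants, valid once $K$ and $B$ exceed a constant. These constants depend only on $\alpha,\beta,L$ and the quantities declared fixed.

\begin{theorem}[Minimax excess]\label{thm:minimax}
\textup{(a)} Fix $\epsilon\in(0,1)$ and $\Gamma_1>1$. If $K^{2/3}\le B^{1-\epsilon}$ and $\Gamma_1\le\Gamma\le B^{\epsilon/16}$, then
\[
\ex^*\asymp\min\left\{K,\ \sqrt{K\log\Gamma}+\frac{(K\log\Gamma)^{2/3}}{(\log B)^{1/3}}\right\}.
\]
\textup{(b)} Fix $\Gamma\ge1$. If $B\le K^{2/3}$, then $\ex^*\asymp K\sqrt{\log B/B}$.

\noindent\textup{(c)} Fix $\Gamma>1$. With no relation between $K$ and $B$,
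\[
\frac{K^{2/3}}{(\log B)^{1/3}}+K\sqrt{\frac{\log B}{B}}\ \lesssim\ \ex^*\ \lesssim\ K^{2/3}+K\sqrt{\frac{\log B}{B}}.
\]
\end{theorem}

The lower bounds apply to every valid procedure, and already hold when treatment is in fact randomized and the outcomes are independent. The theorem has four consequences.

First, for fixed $\Gamma>1$ and $K$ at most polynomial in $B$, the closed sensitivity analysis is within a factor of order $(\log B)^{1/3}$ of optimal. Second, with unlimited pairs, hidden bias can conceal order $\sqrt{K\log\Gamma}$ effects and no more. Third, part (b) includes $\Gamma=1$, so with $K\ge B^{3/2}$ outcomes an observational study attains the rate of a randomized experiment. Fourth, one need not know $\Gamma$. Under the conditions of (a), the choice $\Gamma=B^{\epsilon/16}$ is eventually valid for every fixed strength of bias, and its excess is $o(K)$ whenever $\log B=o(K)$.

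\subsection{A procedure attaining the optimal excess}\label{sec:cap}

The rate in part (a) is attained by comparing tail frequencies, as \citet{hp21} do for one outcome. A \emph{cap} in $\R^m$ is a set
\[
\Bigl\{x:\sum_{j=1}^m d_j(x_j-c_j)^2\le1,\ \ip gx\ge t\Bigr\},\qquad d_j>0,\quad c,g\in\R^m,\quad t\in\R.
\]
Balls are caps. The class of caps is preserved by translation, by $x\mapsto-x$ and by rescaling coordinates. For $\cI\subseteq[K]$ of size $m\ge1$, let $\hat\mu_\cI$ be the empirical law of the subvectors $D_{b\cI}$. Call $\cI$ \emph{asymmetric} if some cap $A$ has $\hat\mu_\cI(A)>\Gamma\hat\mu_\cI(-A)+\eta_m$, where
\[
\eta_m=(1+\Gamma)\sqrt{\frac{\Lambda_m}{2B}},\qquad \Lambda_m=\log\frac{(2K)^m(2B+1)^{3m+2}}{\alpha}.
\]
The procedure $v_\Gamma^{\rm cap}$ retains the sets that have no asymmetric subset. It uses neither $L$ nor $\epsilon$.

Its analysis rests on the fact that two point reflections compose to a translation. If two different effect vectors would both escape detection, then the residuals have almost the same law as a translate of themselves, up to a factor $\Gamma^2$. Constraints of this form define differential privacy. We bound the volume of the undetectable effects by combining the packing argument of \citet{ht10} with a mean width estimate. The two terms in part (a) parallel the pure and approximate privacy regimes of \citet{su16}.

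\section{Computation for matched observational studies}\label{sec:comp}

\subsection{A consistent procedure in polynomial time}

The procedures above search over exponentially many sets. Consistency alone does not require this. It is enough to try order $K$ random perturbations of the pair weights.

\begin{algo}\label{alg}
Put $\theta=\sqrt{\Gamma/\log K}$ and $h=\sqrt{\log(4K/\alpha)/B}$. If $\theta\ge1$ or $h>1/(3\Gamma)$, report $v(\cR)=|\cR|$. Otherwise put $\lambda=3\Gamma^{3/2}h+\theta\sqrt{2\log(1/\theta)}$ and proceed as follows.
\begin{enumerate}
\item Draw $G_1,\dots,G_n$ independently from $N(0,\theta^2I_B)$, where $n=\lceil4K\log(2/\alpha)\rceil$.
\item Form $\cJ_j=\{k:|\bar D_k+\ip{G_j}{\tilde D_k}|\le\lambda s_k\}$ for $j\le n$.
\item Report $v(\cR)=\max_j|\cR\cap\cJ_j|+2\theta K$.
\end{enumerate}
\end{algo}

\begin{theorem}[Consistency in polynomial time]\label{thm:mc}
Fix $\Gamma\ge1$. Algorithm~\ref{alg} is $\Gamma$-valid. It takes $O(K^2B)$ arithmetic operations, and $O(K^2)$ more for each $\cR$. Under every law in $\cG_L$, with probability at least $1-\beta$,
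\[
\frac{\ex(v)}{K}\lesssim\sqrt{\frac{\log\log K}{\log K}}+\sqrt{\frac{\log K}{B}}.
\]
\end{theorem}

\subsection{A computational lower bound}

The logarithmic rate in Theorem~\ref{thm:mc} cannot be improved to a power of $K$, unless a basic assumption of lattice cryptography fails.

In the \emph{learning with errors} (LWE) problem one observes $(a_k,c_k)\in\mathbb Z_Q^n\times\mathbb Z_Q$ for $k\le K$, with the $a_k$ independent and uniform. We take $Q$ to be the least prime not below $K$. One must decide whether the $c_k$ are also independent and uniform, or whether
\[
c_k=\ip{a_k}{w}+e_k\pmod Q,
\]
where the entries of $w$ and $e$ are independent $N(0,n)$ variables rounded to integers. Say that LWE is \emph{hard for $K=K(n)$} if no randomized algorithm running in time polynomial in $K$ has acceptance probabilities in the two cases that differ by a positive constant for all large $n$. We use two standard assumptions.
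\begin{itemize}
\item[(P)] LWE is hard for $K=n^A$, for every integer $A\ge2$.
\item[(S)] LWE is hard for $K=\lceil2^{n^\kappa}\rceil$, for some $\kappa\in(0,1)$.
\end{itemize}
If (P) fails, a polynomial-time quantum algorithm approximates the length of the shortest vector of every lattice to within a polynomial factor. This is due to \citet{regev09}, with the reduction to short $w$ given by \citet{acps09}. Assumption (S) is the subexponential form of (P).

A polynomial-time procedure may read any polynomial number of binary digits of each $D_{bk}$. We require only that it output $v([K])$, the bound on the total number of nulls.

\begin{theorem}[Computational lower bound]\label{thm:hard}
Fix $\Gamma>1$ and an integer $\ell\ge1$, and let $B=K^\ell$. Let $v$ be any $\Gamma$-valid randomized polynomial-time procedure.

\noindent\textup{(a)} Assume \textup{(P)} and let $c>0$. For infinitely many $K$, there is a law in $\cG_L$ under which every outcome is affected and
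\[
\P\{v([K])\ge K^{1-c}\}>\beta.
\]
\textup{(b)} Assume \textup{(S)} and let $C>3/\kappa$. The same conclusion holds with $K/(\log K)^C$ in place of $K^{1-c}$.
\end{theorem}

The hard instances are ordinary. Treatment is randomized, the effects are independent and uniform on $[-1,1]$, and the noise follows a Gaussian factor model. On these instances $v_\Gamma^{\rm H}([K])=O_p(K^{2/3})$. Hence no relaxation or screening rule that stays valid and runs in polynomial time can approach the accuracy of the full search.

The reduction uses the fact that an LWE equation holds over the reals once the discarded multiple of $Q$ is guessed. Correct guesses plant a set of outcomes that one weak confounder explains, and a valid procedure must allow for that set. Related passages from lattice problems to real-valued learning problems appear in \citet{brst21} and \citet{tiegel23}.

\section{Discussion}

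Under generic effects, the advantage of collective over individual claims grows without bound in the number of outcomes. For large sets, sensitivity bounds on the FDP converge to the truth at every fixed $\Gamma$. Their attainable accuracy is a power of $K$ with unlimited computation and, under (S), a power of $\log K$ in polynomial time.

The parameter $\Gamma$ bounds the combined influence of all confounders on treatment. If each outcome brings its own confounder of fixed strength, as a model of \citet{fhz26} allows, then $\log\Gamma$ is proportional to $K$. The lower bound of order $\min\{K,\sqrt{K\log\Gamma}\}$, whose proof needs no upper limit on $\Gamma$, then rules out consistency. Our guarantees on power also do not cover effects that act entirely through a few shared factors. In both cases the procedures remain valid at the stated $\Gamma$.

Some questions are left open. For $B=K^{2/3+o(1)}$, Theorem~\ref{thm:minimax} determines the excess only to within $(\log B)^{1/3}$. Theorems~\ref{thm:mc} and~\ref{thm:hard} do not identify the best power of $\log K$. Theorems~\ref{thm:minimax}--\ref{thm:hard} concern pairs. Finally, our constants are not optimized, and the bounds are informative only for very large $K$. They do not quantify the gain in a study with a few dozen outcomes.

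\newpage
\begin{center}{\Large\bfseries Supplementary Material}\end{center}
\appendix

\section{Additional derivations}\label{app:deriv}

We use three elementary facts throughout. A standard normal $g$ has $\P(|g|>t)\le e^{-t^2/2}$. A sum $X$ of independent Bernoulli variables has
\begin{equation}\label{eq:mgf}
\E\exp\{X-(e-1)\E X\}\le1.
\end{equation}
Finally, $\bar s_k\le1+s_k^2$, so under $\cG_L$ Markov's inequality gives
\begin{equation}\label{eq:markov}
\P\Bigl(\sum_{k\in\cH_1}\bar s_k\le4K/\beta\Bigr)\ge1-\beta/2.
\end{equation}

\subsection{Hidden bias as a reweighting of pairs}

\begin{lemma}\label{lem:weights}
In a paired study, let $\varrho\in\cP_\Gamma$. There is a $y\in\R^B$, depending only on $(Z,\varrho)$, with $\|y\|^2\le\Gamma-1$ and the following property. For all $k$ and all $t\le1/(3\Gamma)$,
\[
|\delta_k(\varrho)|\le t\quad\Longrightarrow\quad|\bar D_k+\ip y{\tilde D_k}|\le3\Gamma^{3/2}t\,s_k.
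\]
\end{lemma}

\begin{proof}
Let $\pi_b\in[1/(1+\Gamma),\Gamma/(1+\Gamma)]$ be the entry of $\varrho$ for the control in pair $b$, and let $\bar\pi$ be the average of the $\pi_b$. Put $a_b=\pi_b/(B\bar\pi)$ and $y_b=\sqrt B(a_b-1/B)$. The $a_b$ sum to one and are at most $\Gamma/B$. Hence $\|y\|^2=B\sum_ba_b^2-1\le\Gamma-1$.

Write $\xi=\sum_ba_bD_{bk}=\bar D_k+\ip y{\tilde D_k}$. The scores in pair $b$ are $\pm D_{bk}/2$, so $(Z-\varrho)^\top q_k=\sum_b\pi_bD_{bk}$ and $\|q_k\|^2=B(\bar D_k^2+s_k^2)/2$. Therefore
\[
\delta_k(\varrho)=\sqrt2\,\bar\pi\,\xi\big/(\bar D_k^2+s_k^2)^{1/2}.
\]
By the triangle inequality in $\R^2$, the denominator is at most $|\xi|+\sqrt\Gamma s_k$. Since $\bar\pi\ge1/(2\Gamma)$, the inequality $|\delta_k(\varrho)|\le t$ implies $|\xi|\le\sqrt2\,\Gamma t(|\xi|+\sqrt\Gamma s_k)$. Rearrange, using $\Gamma t\le1/3$ and $\sqrt2/(1-\sqrt2/3)<3$.
\end{proof}

\subsection{Verification of the examples}

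In Example~\ref{ex:add}, $q_k$ is determined by $\tau_k$ and $\cC$, which gives conditional independence. The quantities $y$, $\tilde D_k$ and $s_k$ are $\cC$-measurable, while $\bar D_k$ has conditional density at most $L$. For $t\le1/(3\Gamma)$, Lemma~\ref{lem:weights} gives $\P\{|\delta_k(\varrho)|\le t\mid\cC\}\le6L\Gamma^{3/2}\bar s_kt$. For larger $t$ the right side exceeds one.

In Example~\ref{ex:bin}, independence holds for the same reason. Since $\|q_k\|^2\le B/2$, the event $|\delta_k(\varrho)|\le t$ implies $|\sum_b\pi_bD_{bk}|\le tB/\sqrt2$. As a function of $\tau_k$, this sum is a nondecreasing step function. Its steps have length $1/B$ and its jumps are at least $1/(1+\Gamma)$. At most $\sqrt2(1+\Gamma)tB+1$ steps satisfy the inequality. Their total probability is at most $4L\Gamma t$ when $t\ge1/B$.

\section{Proofs of results in Section~\ref{sec:stat}}

\subsection{Proof of Theorem~\ref{thm:closed} and Corollary~\ref{cor}}

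Define
\[
N(h)=\max_{\varrho\in\cP_\Gamma}\#\{k\in\cH_1:|\delta_k(\varrho)|\le h\}.
\]

\begin{lemma}\label{lem:count}
Under Condition~\ref{cond}, for each $h\ge B^{-1/2}$, with probability at least $1-\beta$,
\[
N(h)\le5M^{2/3}+3Mh+2\log(1/\beta).
\]
\end{lemma}

\begin{proof}
Work conditionally on $\cC$. Put $x_k=q_k/\|q_k\|$, with $x_k=0$ if $q_k=0$. Put $y_\varrho=(Z-\varrho)/\sqrt B$, so that $\delta_k(\varrho)=\ip{y_\varrho}{x_k}$. Let $\theta=(3M)^{-1/3}$ and define
\[
X(y)=\#\{k\in\cH_1:|\ip y{x_k}|\le h+\theta\},\qquad \bar X(y)=\E X(y).
\]
Let $\Pi=N(Z/\sqrt B,\theta^2I)$ and $\Pi_\varrho=N(y_\varrho,\theta^2I)$. The entries of $\varrho$ sum to one in each set, so $\|\varrho\|^2\le B$ and $\mathrm{KL}(\Pi_\varrho\|\Pi)\le1/(2\theta^2)$.

By \eqref{eq:mgf}, Fubini's theorem and Markov's inequality, with probability at least $1-\beta$,
\[
\int\exp\{X-(e-1)\bar X\}\,d\Pi\le1/\beta.
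\]
The Donsker--Varadhan inequality states that $\int f\,d\Pi'\le\mathrm{KL}(\Pi'\|\Pi)+\log\int e^f d\Pi$ for bounded measurable $f$ and every probability measure $\Pi'$. On the event above it gives, for all $\varrho\in\cP_\Gamma$ simultaneously,
\begin{equation}\label{eq:dv}
\int X\,d\Pi_\varrho\le(e-1)\int\bar X\,d\Pi_\varrho+\frac1{2\theta^2}+\log\frac1\beta.
\end{equation}

Under $\Pi_\varrho$, the variable $\ip y{x_k}$ has the law of $\delta_k(\varrho)+\theta\|x_k\|g$, where $g$ is standard normal. As $\P(|g|\le1)>0.68$, the left side of \eqref{eq:dv} is at least $0.68\,\#\{k\in\cH_1:|\delta_k(\varrho)|\le h\}$.

The function $\bar X$ is nonrandom. For each fixed $\varrho$, take $g$ independent of the scores and apply Condition~\ref{cond} given $g$:
\[
\int\bar X\,d\Pi_\varrho\le\sum_{k\in\cH_1}\P\{|\delta_k(\varrho)|\le h+\theta+\theta|g|\}\le M(h+1.8\,\theta).
\]
Substituting both bounds and the value of $\theta$ into \eqref{eq:dv} gives
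\[
0.68\,N(h)\le1.72\,Mh+3.2\,M^{2/3}+\log(1/\beta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Let $h=\{2\log(2K/\alpha)/B\}^{1/2}\ge B^{-1/2}$. We have $\sigma_{k,\varrho}^2\le\sum_i\varrho_iq_{ik}^2\le\|q_k\|^2$ and $\chi^2_{1,1-\alpha/|\cJ|}\le2\log(2K/\alpha)$. So if either procedure retains $\cJ$, some $\varrho\in\cP_\Gamma$ has $|\delta_k(\varrho)|\le h$ for every $k\in\cJ$. Hence $|\cJ\cap\cH_1|\le N(h)$. Apply \eqref{eq:ex} and Lemma~\ref{lem:count}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (a), fix $\Gamma$. By Theorem~\ref{thm:closed}, $\ex(v_\Gamma^*)\le\epsilon K$ with probability tending to one. On this event the minimum in (a) is at least $\Gamma$, because $v_\Gamma^*(\cR)$ is nondecreasing in $\Gamma$.

For (b), $\cH_0$ is retained with probability at least $1-\alpha$. In that case $|\hat\cJ|\ge|\cH_0|$, so $|\cH_0\setminus\hat\cJ|\le|\hat\cJ\setminus\cH_0|\le N(h)$, with $h$ as in the preceding proof. Apply Lemma~\ref{lem:count}.
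\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}: upper bounds}

Write $\gamma=\log\Gamma$.

\begin{lemma}\label{lem:capvalid}
The procedure $v_\Gamma^{\rm cap}$ is $\Gamma$-valid.
\end{lemma}

\begin{proof}
Fix $\cI\subseteq\cH_0$ of size $m$. There are fixed vectors $x_b$ with $D_{b\cI}=\pm x_b$, where the signs are independent and have odds in $[1/\Gamma,\Gamma]$. For a fixed cap $A$, consider $\mathbf 1\{D_{b\cI}\in A\}-\Gamma\mathbf 1\{-D_{b\cI}\in A\}$. If $A$ contains both or neither of $\pm x_b$, this is a nonpositive constant. Otherwise it takes the values $1$ and $-\Gamma$ and has nonpositive mean. By Hoeffding's inequality, its average over $b$ exceeds $\eta_m$ with probability at most $e^{-\Lambda_m}$.

This event depends on $A$ only through its intersection with the fixed set $\{\pm x_b:b\le B\}$. Sauer's lemma says that a class of VC dimension at most $d$ picks out at most $(n+1)^d$ subsets of $n$ points. Halfspaces in $\R^m$ have VC dimension $m+1$. Axis-parallel ellipsoids become halfspaces in $\R^{2m}$ under $x\mapsto(x_j,x_j^2)_{j\le m}$. So caps pick out at most $(2B+1)^{3m+2}$ subsets. The probability that $\cH_0$ has an asymmetric subset is therefore at most
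\[
\sum_{m\ge1}K^m(2B+1)^{3m+2}e^{-\Lambda_m}=\alpha.\qedhere
\]
\end{proof}

The main step is a bound on the volume of the shifts that escape detection. We use Urysohn's inequality \citep[Chapter 1]{pisier89} in the following form. There is an absolute constant $C$ such that, for every bounded $S\subset\R^m$ and $g\sim N(0,I_m)$,
\begin{equation}\label{eq:ury}
\vol(\overline{\mathrm{conv}}\,S)^{1/m}\le\frac Cm\,\E\sup_{x\in S}\ip gx.
\end{equation}

\begin{lemma}\label{lem:volume}
Let $\mu$ be a probability measure on $\R^m$ with $\int\|x\|^2d\mu\le m$. Suppose that $\Gamma>1$, that $\max(1,2\gamma)\le p\le m$, and that $0\le\eta\le(\Gamma-1)e^{-p}/4$. Let
\[
\cT=\{t\in\R^m:\mu(A-t)\le\Gamma\mu(-A-t)+\eta\text{ for every cap }A\}.
\]
Then $\cT$ is contained in a Borel set of volume at most $(C_0\gamma/\sqrt{mp})^m$, where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
\emph{Step 1: from reflections to translations.} Let $t,t'\in\cT$. Replacing $A$ by $A+t$ shows that $\mu(A)\le\Gamma\mu(-A-2t)+\eta$ for every cap $A$. Apply the same inequality, with $t'$, to the cap $-A-2t$. This gives
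\[
\mu(A)\le\Gamma^2\mu\bigl(A+2(t-t')\bigr)+(1+\Gamma)\eta.
\]
Let $n=\lfloor p/(2\gamma)\rfloor$. Then $n\ge p/(4\gamma)$ and $\Gamma^{2n}\le e^p$. Iterating $n$ times yields
\[
\mu(A)\le e^p\mu\bigl(A+2n(t-t')\bigr)+e^p\eta/(\Gamma-1).
\]
The last term is at most $1/4$. Hence, for all caps $A$ and all $t,t'\in\cT$,
\begin{equation}\label{eq:shift}
\mu(A)\ge\tfrac12\quad\Longrightarrow\quad\mu\bigl(A+2n(t-t')\bigr)\ge e^{-p}/4.
\end{equation}

\emph{Step 2: localization.} Let $A_0$ be the closed ball of radius $2\sqrt m$ about the origin. Markov's inequality gives $\mu(A_0)\ge3/4$. Suppose that $t_1,t_2,\ldots\in\cT$ are pairwise more than $2\sqrt m/n$ apart. Then the balls $A_0+2n(t_i-t_1)$ are disjoint, and each has mass at least $e^{-p}/4$ by \eqref{eq:shift}. So there are at most $4e^p\le4e^m$ such points. Taking a maximal family, we cover $\cT$ by at most $4e^m$ subsets of $\cT$, each of diameter at most $4\sqrt m/n$.

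\emph{Step 3: the width of one subset.} Let $\cT'$ be one of these subsets and let $t,t'\in\cT'$. Put $u=2n(t-t')$, so that $\|u\|\le8\sqrt m$. Let $\nu$ be the restriction of $\mu$ to the closed ball of radius $10\sqrt m$. For $g\in\R^m$ define
\[
\psi(g)=\Bigl(\int|\ip gx|^p\,d\nu(x)\Bigr)^{1/p}.
\]
Markov's inequality gives $\nu\{x:|\ip gx|>12\psi(g)\}\le12^{-p}$. So the cap
\[
A=A_0\cap\{x:\ip gx\ge-12\psi(g)\}
\]
has $\mu(A)\ge3/4-1/12>1/2$. Its translate $A+u$ lies in the ball of radius $10\sqrt m$. By \eqref{eq:shift}, $\nu(A+u)\ge e^{-p}/4>12^{-p}$. Some $x\in A$ therefore satisfies $\ip g{x+u}\le12\psi(g)$. It follows that $\ip gu\le24\psi(g)$, that is,
\[
\ip g{t-t'}\le12\psi(g)/n\qquad\text{for all }g\in\R^m\text{ and }t,t'\in\cT'.
\]

Now let $g\sim N(0,I_m)$. Jensen's inequality and $(\E|g_1|^p)^{1/p}\le\sqrt p$ give $\E\psi(g)\le10\sqrt{mp}$. For fixed $t'\in\cT'$ we obtain
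\[
\E\sup_{t\in\cT'}\ip g{t-t'}\le120\sqrt{mp}/n\le480\gamma\sqrt{m/p}.
\]
By \eqref{eq:ury}, the closed convex hull of $\cT'$ has volume at most $(480C\gamma/\sqrt{mp})^m$. Sum over the at most $4e^m\le(4e)^m$ subsets.
\end{proof}

\begin{proof}[Upper bound in part \textup{(a)}]
Put
\[
r=\sqrt{K\gamma}+(K\gamma)^{2/3}/(\log B)^{1/3},\qquad m=\lceil C_1r\rceil,\qquad p=\min\{m,(\epsilon/8)\log B\},
\]
where $C_1\ge2$ is chosen below. If $m>K$, the trivial procedure $v(\cR)=|\cR|$ suffices. So assume $m\le K$.

We first check the hypotheses of Lemma~\ref{lem:volume}. From $2\sqrt{K\gamma}\le m\le K$ we get $\gamma\le K$, and hence $m\ge2\gamma$. Also $2\gamma\le(\epsilon/8)\log B$ by assumption. Thus $\max(1,2\gamma)\le p\le m$ for large $B$. Next, $r\le2B^{1-\epsilon}\log B$ and $K\le B^{3/2}$, so $\Lambda_m\lesssim m\log B$ and $\Lambda_m\le B^{1-\epsilon/2}$ for large $B$. Since $\Gamma\ge\Gamma_1$, for large $B$,
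\[
\eta_m\le(1+\Gamma)B^{-\epsilon/4}\le(\Gamma-1)B^{-\epsilon/8}/4\le(\Gamma-1)e^{-p}/4.
\]

Condition on $\cC$, and fix $\cI\subseteq\cH_1$ of size $m$. Let $\mu$ be the empirical law of the vectors $((D_{bk}-\bar D_k)/\bar s_k)_{k\in\cI}$. It is $\cC$-measurable and has second moment at most $m$. Caps are preserved by rescaling coordinates. So if $\cI$ is not asymmetric, the vector $(\bar D_k/\bar s_k)_{k\in\cI}$ belongs to the set $\cT$ of Lemma~\ref{lem:volume} with $\eta=\eta_m$. That vector has conditional density at most $L^m\prod_{k\in\cI}\bar s_k$.

On the event in \eqref{eq:markov},
\[
\sum_{\cI\subseteq\cH_1,\,|\cI|=m}\ \prod_{k\in\cI}\bar s_k\le\frac{(\sum_{k\in\cH_1}\bar s_k)^m}{m!}\le\Bigl(\frac{4eK}{\beta m}\Bigr)^m.
\]
On that event, the conditional probability that some such $\cI$ is not asymmetric is at most
\begin{equation}\label{eq:union}
\left(\frac{4eC_0L}{\beta}\cdot\frac{K\gamma}{\sqrt{m^3p}}\right)^m.
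\end{equation}
The definitions of $m$ and $p$ give $m^3p\ge(K\gamma)^2\min(C_1^4,C_1^3\epsilon/8)$. Choose $C_1$, depending only on $L,\beta,\epsilon$, so that the base in \eqref{eq:union} is at most $\beta/2$. Then, with probability at least $1-\beta$, every subset of $\cH_1$ of size $m$ is asymmetric. In that case \eqref{eq:ex} gives $\ex(v_\Gamma^{\rm cap})<m$. Validity is Lemma~\ref{lem:capvalid}.
\end{proof}

\begin{proof}[Upper bounds in parts \textup{(b)} and \textup{(c)}]
Let $h=\sqrt{\log B/B}$. Retain $\cJ$ if, for some $\varrho\in\cP_\Gamma$, at most $2K/(\alpha B)$ of its members have $|\delta_k(\varrho)|>h$. By \eqref{eq:hoeff}, the expected number of nulls with $|\delta_k(\varrho_0)|>h$ is at most $2K/B$. Markov's inequality gives validity. By \eqref{eq:ex}, the excess is at most $2K/(\alpha B)+N(h)$. Apply Lemma~\ref{lem:count} with $\beta/2$, together with Example~\ref{ex:add} and \eqref{eq:markov}. With probability at least $1-\beta$ the excess is $\lesssim K^{2/3}+Kh$. This is the bound in (c). If $B\le K^{2/3}$ then $K^{2/3}\le Kh$, which gives the bound in (b).
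\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}: lower bounds}

All laws used below have $D_b=\tau+E_b$, where the joint law of the $E_b$ is invariant under changing their signs and $\tau$ is independent of them. Each arises from a randomized paired experiment with additive effects $\tau$, in which the within-pair differences under control have the law of $(E_b)_{b\le B}$.

\begin{lemma}\label{lem:couple}
Let $D_1,\dots,D_B$ be independent with a common positive density $f$. Let $f_\cJ$ be the marginal density of the coordinates in a fixed set $\cJ$, and put
\[
\omega=\P\left\{\left|\log\frac{f_\cJ(D_{1\cJ})}{f_\cJ(-D_{1\cJ})}\right|>\gamma\right\}.
\]
Every $\Gamma$-valid procedure satisfies $\P\{v([K])\ge|\cJ|\}\ge1-\alpha-B\omega$. Moreover, $B\omega\le1/B$ if $f$ is the $N(\tau,\Sigma)$ density, $0<\gamma\le\log B$ and
\begin{equation}\label{eq:maha}
\Delta:=(\tau_\cJ^\top\Sigma_{\cJ\cJ}^{-1}\tau_\cJ)^{1/2}\le\frac{\gamma}{5\sqrt{\log B}}.
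\end{equation}
\end{lemma}

\begin{proof}
We build a confounded study in which $\cJ\subseteq\cH_0$. Independently for each pair, draw $X\sim f$. Put $X'_\cJ=-X_\cJ$, and draw the other coordinates of $X'$ from their conditional law under $f$ given $X'_\cJ$. Give the two units the potential outcomes
\[
r_{T1}=r_{C1}=X,\qquad r_{C2}=0,\qquad r_{T2}=X+X'.
\]
Then $H_k$ holds for every $k\in\cJ$. The observed difference is $X$ if unit 1 is treated, and $X'$ otherwise.

Treat unit 1 with probability $\pi(X_\cJ)$, where $\pi(x)=f_\cJ(x)/\{f_\cJ(x)+f_\cJ(-x)\}$. The coordinates in $\cJ$ of the observed difference have density
\[
f_\cJ(x)\pi(x)+f_\cJ(-x)\{1-\pi(-x)\}=f_\cJ(x).
\]
Given these, the other coordinates have their conditional law under $f$. So the observed difference has density $f$.

Now truncate each assignment probability to $[1/(1+\Gamma),\Gamma/(1+\Gamma)]$. Given all the draws of $(X,X')$, the truncated study obeys the sensitivity model and has $V([K])\ge|\cJ|$. In it, $v([K])\ge|\cJ|$ with probability at least $1-\alpha$. Truncation changes some pair with probability at most $B\omega$. This proves the first claim.

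In the Gaussian case the log ratio is $2\tau_\cJ^\top\Sigma_{\cJ\cJ}^{-1}D_{1\cJ}$, which has the law of $2\Delta^2+2\Delta g$ for standard normal $g$. If $|g|\le2\sqrt{\log B}$, its absolute value is at most $2\gamma/25+4\gamma/5<\gamma$. Hence $\omega\le B^{-2}$.
\end{proof}

\begin{proof}[The terms due to hidden bias]
Let $c_0=(1-\alpha-\beta)/3$ and $B\ge1/c_0$. Draw $\tau_1,\dots,\tau_K$ independently and uniformly from $[0,1]$, so that $V([K])=0$. For $1\le m\le K$, let $\cJ$ index the $m$ smallest effects. The $m$th smallest has mean $m/(K+1)$. So, with probability at least $1-c_0$,
\begin{equation}\label{eq:small}
\max_{k\in\cJ}\tau_k\le m/(c_0K).
\end{equation}
We apply Lemma~\ref{lem:couple} conditionally on $\tau$, with two choices of noise. Both give laws in $\cG_L$.

First let the $E_{bk}$ be independent Laplace variables of variance one, with density proportional to $e^{-\sqrt2|x|}$. On \eqref{eq:small}, the absolute log ratio is at most $2\sqrt2\sum_{k\in\cJ}\tau_k\le2\sqrt2\,m^2/(c_0K)$. Hence $\omega=0$ if $m\le(c_0K\gamma/3)^{1/2}$.

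Next let the $E_{bk}$ be independent standard normal variables, and suppose $\gamma\le\log B$. On \eqref{eq:small}, $\Delta\le m^{3/2}/(c_0K)$. Hence \eqref{eq:maha} holds if $m\le(c_0K\gamma/5)^{2/3}/(\log B)^{1/3}$.

In either case, every valid procedure has
\[
\P\{\ex(v)\ge m\}\ge\P\{v([K])\ge m\}\ge1-\alpha-2c_0>\beta,
\]
so $\ex^*\ge m$. Take the largest $m\le K$ allowed by either choice. Since $\gamma$ is bounded below, this $m$ is at least one for large $K$, and rounding costs at most a factor of two. We obtain
\begin{equation}\label{eq:lowbias}
\ex^*\gtrsim\min\bigl\{K,\ \sqrt{K\gamma}+(K\gamma)^{2/3}/(\log B)^{1/3}\bigr\}.
\end{equation}
This is the lower bound in (a), and it gives the first term in (c).
\end{proof}

\begin{proof}[The term due to sampling]
Independently for each $k$, let $\tau_k=0$ with probability $1/2$, and otherwise draw it uniformly from $[0,1]$. Let the $E_{bk}$ be independent standard normal variables. This law belongs to $\cG_L$.

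Given $D$, draw $\cJ$ from the conditional law of $\cH_0$, independently of $\cH_0$ and of any randomization in $v$. Then $(\cJ,D,v)$ has the same law as $(\cH_0,D,v)$. Validity gives $v(\cJ)\ge|\cJ|$ with probability at least $1-\alpha$. On that event $\ex(v)\ge|\cJ\setminus\cH_0|$.

The columns of $D$ are independent, and $\bar D_k$ is sufficient for $\tau_k$. Let $f_0$ and $f_1$ be its densities for a null and an affected outcome. Then $|\cJ\setminus\cH_0|$ is binomial with $K$ trials and success probability
\[
\frac12\int\frac{f_0f_1}{f_0+f_1}\ \ge\ \frac14\int\min(f_0,f_1).
\]
Let $h=\sqrt{\log B/B}\le1$ and $x\in[0,h]$. The $N(0,1/B)$ density satisfies $f_0(x)\ge(2\pi)^{-1/2}>1/3$. Also
\[
f_1(x)=\Phi(\sqrt Bx)-\Phi(\sqrt B(x-1))\ge\Phi(1)-\tfrac12>\tfrac13.
\]
The success probability is therefore at least $h/12$. If $Kh$ exceeds a suitable constant, Chebyshev's inequality gives $|\cJ\setminus\cH_0|\ge Kh/24$ with probability at least $1-c_0$. As $1-\alpha-c_0>\beta$, we conclude that $\ex^*\ge Kh/24$.

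In (b), $Kh\ge K^{2/3}$ is large, so this proves the lower bound. In (c), if $Kh$ is below the constant, then $\ex^*\gtrsim Kh$ follows from \eqref{eq:lowbias}. The proof of Theorem~\ref{thm:minimax} is complete.
\end{proof}

\section{Proofs of results in Section~\ref{sec:comp}}

\subsection{Proof of Theorem~\ref{thm:mc}}

\begin{proof}
The operation counts are immediate. The trivial output $v(\cR)=|\cR|$ is valid. For large $K$ it is used only if $h>1/(3\Gamma)$, and then it satisfies the stated bound. So assume that the three steps are carried out.

\emph{Validity.} By \eqref{eq:hoeff}, with probability at least $1-\alpha/2$, every null has $|\delta_k(\varrho_0)|\le h$. Fix such data. Lemma~\ref{lem:weights} supplies $y$ with $\|y\|^2\le\Gamma$ and $|\bar D_k+\ip y{\tilde D_k}|\le3\Gamma^{3/2}hs_k$ for all $k\in\cH_0$.

Call $G\in\R^B$ \emph{good} if the set formed from it in Step 2 omits at most $2\theta K$ nulls. If $G\sim N(y,\theta^2I)$, each null is omitted with probability at most $\P\{|g|>\sqrt{2\log(1/\theta)}\}\le\theta$. So $G$ is good with probability at least $1/2$.

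The likelihood ratio of $N(y,\theta^2I)$ to $N(0,\theta^2I)$ has second moment $\exp(\|y\|^2/\theta^2)\le K$ under the latter law. By the Cauchy--Schwarz inequality, each $G_j$ is good with probability at least $1/(4K)$. The probability that none is good is at most $e^{-n/(4K)}\le\alpha/2$. If $G_j$ is good, then $V(\cR)\le|\cR\cap\cJ_j|+2\theta K$ for every $\cR$.

\emph{Excess.} We have $\ex(v)\le2\theta K+\max_j|\cJ_j\cap\cH_1|$. Given $\cC$ and $G_j$, the count $|\cJ_j\cap\cH_1|$ is a sum of independent Bernoulli variables with mean at most $2L\lambda\sum_{k\in\cH_1}s_k$. Apply \eqref{eq:mgf}, Markov's inequality, a union bound over $j$, and \eqref{eq:markov}. With probability at least $1-\beta$,
\[
\ex(v)\le2\theta K+8(e-1)L\lambda K/\beta+\log(2n/\beta).
\]
Substituting $\theta$, $\lambda$ and $n$ gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
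For (a), we may assume $c<1$. Take $K=n^A$ for an integer $A>3/c$. For (b), take $K=\lceil2^{n^\kappa}\rceil$. In both cases $K/n^3\to\infty$ and $\log B=o(n)$. Moreover, the threshold in the theorem is at most $K/(4n^3)$ for large $n$.

Suppose that the conclusion fails. Then, for all large $n$ and every law in $\cG_L$ with $\cH_0=\emptyset$,
\begin{equation}\label{eq:contra}
\P\{v([K])\ge K/(4n^3)\}\le\beta.
\end{equation}
We use $v$ to solve LWE.

\emph{The reduction.} Represent elements of $\mathbb Z_Q$ by $0,\dots,Q-1$. Put $u_k=a_k/(Q\sqrt n)$, so that $\|u_k\|\le1$. Draw, all independently,
\[
i_k\sim\mathrm{Unif}\{-n^3,\dots,n^3-1\},\quad \zeta_k\sim\mathrm{Unif}[0,1),\quad F_b\sim N(0,I_n),\quad g_{bk}\sim N(0,1).
\]
Set
\[
\tau_k=\frac1{n^3}\Bigl(i_k+\frac{c_k+\zeta_k}{Q}\Bigr),\qquad D_{bk}=\tau_k+\frac{\ip{u_k}{F_b}+g_{bk}}{\sqrt2}.
\]
Run $v$ on $D$, and accept if $v([K])\ge K/(4n^3)$. The polynomially many digits read by $v$ can be sampled to within total variation distance $o(1)$ in polynomial time. So the test runs in time polynomial in $K$.

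\emph{Uniform samples.} Here $(c_k+\zeta_k)/Q$ is uniform on $[0,1)$. The $\tau_k$ are therefore independent and uniform on $[-1,1)$, and independent of the noise. Each noise variable has mean zero and variance at most one. So $D$ comes from a law in $\cG_L$ with $\cH_0=\emptyset$. By \eqref{eq:contra}, the test accepts with probability at most $\beta+o(1)$.

\emph{LWE samples.} All entries of $w$ and $e$ are at most $n$ in absolute value, except with probability at most $(n+K)e^{-n/2}=o(1)$. Condition on such $w$ and $e$, and on the $a_k$. Define integers $j_k$ by
\[
\ip{a_k}w+e_k=c_k+Qj_k.
\]
Then $|j_k|\le n^2+2<n^3$ for large $n$. Let $\cJ=\{k:i_k=j_k\}$. Its size is binomial with $K$ trials and success probability $1/(2n^3)$. So $|\cJ|\ge K/(4n^3)$ with probability $1-o(1)$.

For $k\in\cJ$, the definition of $\tau_k$ gives
\[
\tau_k=\ip{u_k}{y}+\xi_k,\qquad y=n^{-5/2}w,\qquad \xi_k=\frac{e_k+\zeta_k}{n^3Q}.
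\]
We have $\|y\|\le1/n$. Since $Q\ge K$, we also have $\|\xi_\cJ\|\le\sqrt K(n+1)/(n^3Q)\le1/n$.

Condition further on the $i_k$ and $\zeta_k$. The $D_b$ are then independent $N(\tau,\Sigma)$ vectors, with $\Sigma=(UU^\top+I)/2$, where $U$ has rows $u_k^\top$. Let $W=[\,U_\cJ\ \ I\,]$, where $U_\cJ$ consists of the rows in $\cJ$, and let $z$ be the concatenation of $y$ and $\xi_\cJ$. Then $\tau_\cJ=Wz$ and $\Sigma_{\cJ\cJ}=WW^\top/2$. The matrix $W^\top(WW^\top)^{-1}W$ is an orthogonal projection, so
\[
\Delta^2=\tau_\cJ^\top\Sigma_{\cJ\cJ}^{-1}\tau_\cJ\le2\|z\|^2\le4/n^2.
\]
Because $\gamma>0$ is fixed and $\log B=o(n)$, both \eqref{eq:maha} and $\gamma\le\log B$ hold for large $n$. Lemma~\ref{lem:couple} gives $v([K])\ge|\cJ|$ with conditional probability at least $1-\alpha-1/B$. The test therefore accepts with probability at least $1-\alpha-o(1)$.

The two acceptance probabilities differ by at least $1-\alpha-\beta-o(1)$, which is bounded away from zero. This contradicts (P) in part (a) and (S) in part (b).
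\end{proof}

\end{document}
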